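# Layered Permeability in Three-dimensional Fractured Porous Media: Linear-cost Preconditioners for Conforming Elements and a Complexity Barrier for Mixed Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving discretized Darcy flow in three-dimensional rock that conducts well along its bedding and arbitrarily poorly across it. For conforming Lagrange elements of fixed degree on shape-regular quasi-uniform meshes of a fixed polyhedral fracture geometry, we construct a preconditioner with condition number at most 2. It is built and applied in $O(N)$ exact arithmetic operations, where $N$ is the number of unknowns. In each rock block, the bedding normal must be Lipschitz and the two permeabilities along the bedding must be comparable to one constant. The anisotropy ratio, the contrast between blocks and the fracture parameters are arbitrary, and the mesh need not follow the bedding. We then show that the same result for lowest-order Raviart–Thomas elements would give a nearly linear amortized algorithm for dense linear systems. A randomized reduction turns $n$ dense systems of order $n$, with polynomially bounded condition numbers, into one mixed problem with $O(n^3)$ unknowns. That problem has the constant permeability $\operatorname{diag}(1,1,\varepsilon)$, no fractures, and a shape-regular quasi-uniform mesh of the unit cube.

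## 1 Introduction

Many reservoirs used for subsurface storage and heat extraction are both fractured and layered. Fractures produce large contrasts in permeability. Layering produces a permeability tensor with two strong directions and one weak direction, which bends with the folds and jumps at the faults. A mesh that resolves the fractures can rarely follow the layers as well.

Fractures are commonly modeled as lower-dimensional subdomains [3], and stable mixed discretizations of such models are available [2]. Budiša and Hu [1] derived block preconditioners for the resulting systems by replacing the flux mass matrix with its diagonal. Auxiliary space preconditioners followed in [4]. The estimates in [1] are independent of the mesh size, the apertures and the magnitudes of the permeabilities, and the experiments there indicate linear cost. The estimates are not uniform in the anisotropy of the permeability (Remark 2.1).

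Anisotropy is a difficulty even without fractures. Uniform multigrid convergence is known for aligned or tensor-product grids [5, 6]. For non-aligned grids, Yu, Xu and Zikatanov [7] proved a two-level result on uniform planar meshes. Preconditioning with a graph Laplacian, as in [8], gives bounds that grow with the anisotropy ratio. Spectral coarse spaces [9, 10, 11, 12] control the condition number for general tensors, but their convergence theory does not bound the size of the coarse problems. Nested dissection [17] is insensitive to all parameters, but in three dimensions its factors have about $N^{4/3}$ entries.

In this paper, we ask whether the goal of [1], a solver of linear cost that is robust in all physical parameters, can be reached for layered rock in three dimensions. The answer depends on the discretization.

- **Conforming elements (Theorem 4.3).** The goal can be reached for a fixed polyhedral geometry, shape-regular quasi-uniform meshes and any permeability satisfying the layering condition (2.3). The bedding planes may vary in a Lipschitz way and need not be tangent to a family of surfaces.
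- **Raviart–Thomas elements (Theorem 5.4).** Reaching the goal for the discretization of [1], even in a homogeneous cube, would solve $n$ dense systems of order $n$ and polynomial condition number in $n^{3+o(1)}$ operations. This is nearly the size of the input, and we know of no algorithm that achieves it. The result is a reduction, not an unconditional lower bound.

The preconditioner combines local spectral selection [9, 10], coarse variables defined by local measurements [15], sums of overlapping local Schur complements [13] and polynomial recursion [14]. The new ingredients are a bound on the number of slow modes of a layered medium and a proof that this bound survives coarsening on all levels, with arbitrary coupling at the fractures. The counting argument is in the spirit of [21].

The reduction follows the program of Kyng and Zhang [16], who showed that several classes of structured systems, including those from trusses, are as hard as general ones. In our construction the coefficient is constant and all elements are well shaped. The dense matrices are stored in vertical displacements, smaller than $h^2$, of the vertices of a mesh aligned with the layers.

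Section 2 introduces the model and its two discretizations. Section 3 develops an algebraic multilevel method, and Section 4 applies it to the mixed-dimensional model. Section 5 treats the mixed discretization and is independent of Sections 3 and 4. Section 6 contains concluding remarks.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^3$ be a bounded polyhedral domain, divided into finitely many polyhedral rock blocks $\Omega^3_i$. Let $\Sigma$ be the union of their boundaries. The fractures $\Omega_i^2$ and their intersections $\Omega_i^1$, $\Omega_i^0$ are polygons, segments and points in $\Sigma$. This geometry is fixed.

As in [1, 2], the flux $\mathbf u^d$ and the pressure $p^d$ in dimension $d$ satisfy

$$
\mathbf u^d=-K\nabla p^d,\qquad \nabla\cdot\mathbf u^d=f^d+\text{inflow from }\Omega^{d+1}. \tag{2.1}
$$

The inflow through an interface $\Gamma^d_{ij}$ is $K_\nu\gamma^{-1}(p^{d+1}-p^d)$, where $K_\nu$ is the normal permeability and $\gamma$ the aperture. The pressure is prescribed on part of the boundary, and there is no flow through the rest.

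### 2.1 Variational formulation

We identify symmetric bilinear forms with their quadratic forms. Eliminating the fluxes gives the energy

$$
a(p)=\sum_{d=1}^3\sum_i\int_{\Omega^d_i}K\nabla p^d\cdot\nabla p^d+\sum_{d=0}^2\sum_{i,j}\int_{\Gamma_{ij}^d}\frac{K_\nu}{\gamma}\,(p^{d+1}-p^d)^2 . \tag{2.2}
$$

We call the rock *layered* if each block has a number $\alpha_i>0$ and a unit vector field $\mathbf b$, with Lipschitz constant at most $\Lambda$, such that

$$
c_0\,\alpha_i\,|\xi\times\mathbf b(x)|^2\le K(x)\xi\cdot\xi\le\alpha_i|\xi|^2,\qquad x\in\Omega_i^3,\ \xi\in\mathbb R^3. \tag{2.3}
$$

The main example is $K=\alpha_i\big(I-\mathbf b\mathbf b^T+\varepsilon(x)\mathbf b\mathbf b^T\big)$ with any measurable $\varepsilon(x)\in(0,1]$. We assume no uniform bounds on $\alpha_i$, $K_\nu$, $\gamma$ or the fracture tensors.

### 2.2 Discretization

All meshes are simplicial, shape regular and quasi-uniform with a common size $h$.

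The *conforming discretization* restricts (2.2) to continuous Lagrange elements of fixed degree on each subdomain. Meshes need not match across fractures. Across other block boundaries they match and the pressure is continuous. We assume that the boundary conditions make the matrix $A$ positive definite. Its order is $N\simeq h^{-3}$. The input of the algorithm consists of the geometry, the nodes and the local matrices, one for each element and one for each pair of elements coupled through an interface.

We need the *mixed discretization* only without fractures and with zero boundary pressure. Let $\mathbf V_h$ be the lowest-order Raviart–Thomas space with the no-flow condition, and let $Q_h$ be the piecewise constants. The problem is to find $(\mathbf u_h,p_h)\in\mathbf V_h\times Q_h$ such that

$$
(K^{-1}\mathbf u_h,\mathbf v)-(p_h,\nabla\cdot\mathbf v)=0,\qquad(\nabla\cdot\mathbf u_h,q)=(f,q) \tag{2.4}
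$$

for all $(\mathbf v,q)\in\mathbf V_h\times Q_h$. We say that $\tilde{\mathbf u}\in\mathbf V_h$ has *accuracy* $\theta$ if

$$
\|K^{-1/2}(\tilde{\mathbf u}-\mathbf u_h)\|\le\theta\,\|K^{-1/2}\mathbf u_h\|,
$$

where $\|\cdot\|$ is the $L^2$ norm.

We count exact arithmetic operations, square roots and comparisons. Assigning a node to a cell of a uniform grid also counts as one operation.

**Remark 2.1.** Let $K=\operatorname{diag}(1,1,\varepsilon)$ and let $\psi$ be an interior piecewise linear hat function. The field $\mathbf v=(\partial_2\psi,-\partial_1\psi,0)$ lies in $\mathbf V_h$, and $(K^{-1}\mathbf v,\mathbf v)$ is independent of $\varepsilon$. Every diagonal entry of the flux mass matrix grows like $\varepsilon^{-1}$. Hence the equivalence between this matrix and its diagonal [1, Lemma 4.1] requires bounded anisotropy.

## 3 Multilevel preconditioners

In this section, we present the algebraic part of the method. The geometry is dilated by a factor $L\ge1$, and distances are measured in the maximum norm. We choose the axes so that no coordinate plane is parallel to a face of $\Sigma$. Cubes are half-open and parallel to the axes, and $cB$ denotes the concentric dilate of a cube $B$.

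Consider a form $a=\sum_ta_t$ with positive semidefinite terms. Each unknown has a location in $\overline\Omega$. We write $|u|_B$ for the Euclidean norm of the unknowns located in a set $B$, and $|u|_t$ for that of the unknowns of the term $t$. The form $a^B$ is the sum of the terms whose unknowns all lie in $B$. We make two assumptions, with a constant $C_0\ge27$.

**(H1)** Each unit cube contains at most $C_0$ unknowns, and each unknown belongs to at most $C_0$ terms. The unknowns of a term are within distance 1 of each other. If one of them is farther than 20 from $\Sigma$, then $a_t(u)\le C_0|u|_t^2$.

**(H2)** Let $B$ be a cube of side $H\ge1$ whose center lies in $\Omega$, farther than $10H$ from $\Sigma$, and let $\sigma>0$. If $|\cdot|_B$ is a norm on a space $\mathcal U$ and $a^{2B}(u)\le\sigma|u|_B^2$ on $\mathcal U$, then
$$\dim\mathcal U\le C_0(H+\sigma H^3).$$

No bound is imposed on the terms near $\Sigma$.

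### 3.1 Two algebraic tools

Semidefinite forms and their inverses are understood modulo their kernels. Let $\omega=\log_27<3$. Products, Schur complements and Cholesky factorizations of semidefinite matrices of order $D$ cost $O(D^\omega)$ operations, by Strassen's method [18] and recursive halving, with zero pivots skipped.

**Lemma 3.1** (auxiliary space lemma [20])**.** *Let $V$ and $V_\alpha$ be finite-dimensional spaces with forms $a$, $a_\alpha$ and matrices $A$, $A_\alpha$, and let $E_\alpha:V_\alpha\to V$ be linear. Suppose that $a(\sum E_\alpha v_\alpha)\le c\sum a_\alpha(v_\alpha)$ always holds, and that every $v$ can be written as $\sum E_\alpha v_\alpha$ with $\sum a_\alpha(v_\alpha)\le c\,a(v)$. Then the spectrum of $\big(\sum E_\alpha A_\alpha^{-1}E_\alpha^T\big)A$ lies in $[1/c,c]$.*

The next lemma selects coarse variables without solving an eigenvalue problem.

**Lemma 3.2.** *Let $S$ be positive semidefinite of order $D$, with $\nu$ eigenvalues below $3\tau$, where $\tau>0$. In $O(D^\omega\log 2D)$ operations one can compute a matrix $\pi$ with at most $5\nu$ orthonormal rows such that*
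$$|u|^2\le2|\pi u|^2+\tau^{-1}u^TSu\qquad\text{for all }u.$$

*Proof.* Put $T=\tau(S+\tau I)^{-1}$. Its eigenvalues lie in $(0,1]$, and $\nu$ of them exceed $1/4$. Choose a positive integer $q=O(\log 2D)$ with $\sqrt D\,3^{-q}\le2^{-q}$.

Go through the columns of $T^q$ in order. Keep a column if its distance from the span of those already kept exceeds $3^{-q}$. Let the rows of $\pi$ be an orthonormal basis of the final span. The selection can be done on the Gram matrix $T^{2q}$ by treating the first half, forming the Schur complement with respect to the kept indices, and treating the second half. This recursion costs $O(D^\omega)$.

Suppose that $m>\nu$ columns are kept. The volume they span exceeds $3^{-qm}$. It is at most the product of the $m$ largest singular values of $T^q$, and so at most $4^{-q(m-\nu)}$. Thus $(4/3)^m<4^\nu$, which gives $m\le5\nu$.

If $\pi v=0$ and $|v|=1$, then $|T^qv|\le\sqrt D\,3^{-q}$. Jensen's inequality gives $(v^TTv)^q\le v^TT^qv\le2^{-q}$, so $v^TTv\le\frac12$. For arbitrary $u$ and $v=u-\pi^T\pi u$, it follows that
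$$|v|^4=(v^Tu)^2\le(v^TTv)(u^TT^{-1}u)\le\tfrac12|v|^2\big(|u|^2+\tau^{-1}u^TSu\big).$$
The claim follows from $|u|^2=|\pi u|^2+|v|^2$. ∎

### 3.2 The coarsening step

Fix an integer $k>20$, to be chosen later, and put $H_j=k^j$. The constants $C,C_1,C_2,C_3$ below depend only on $C_0$. In particular, they do not depend on $k$.

Starting from $a_0=a$, whose unknowns have level 0, we construct forms $a_j$. A term of $a_j$ is *interior* if one of its unknowns is farther than $20H_j$ from $\Sigma$. We maintain the following property.

**(P)** An interior term involves only unknowns of level $j$, within distance $2H_j$ of each other, and satisfies $a_t(u)\le C_0H_j^{-2}|u|_t^2$. Each unknown belongs to at most $C_0$ interior terms.

Write $H=H_{j+1}$ and $\tau=H^{-2}$. Let $R$ range over the cubes of the grid $H\mathbb Z^3$ with center in $\Omega$. Let $d(R)$ be the distance from the center of $R$ to $\Sigma$, divided by $H$.

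For $d(R)>10$, let $S_R$ be the Schur complement of $a_j^{3R}$ on the unknowns in $R$. Lemma 3.2 gives a matrix $\pi_R$ with

$$
\tau|u|_R^2\le2\tau|\pi_Ru|^2+a_j^{3R}(u). \tag{3.1}
$$

Introduce a vector $g_R$ of unknowns of level $j+1$, one for each row of $\pi_R$, located at the center of $R$.

For $d(R)>11$, define

$$
s_R(g)=\min_u\Big\{a_j^{5R}(u)+\tau\sum_{R'\subset3R}|\pi_{R'}u-g_{R'}|^2\Big\}, \tag{3.2}
$$

and let $u^R$ be a minimizer that depends linearly on $g$.

Retain all unknowns of $a_j$ in the set $\mathcal N$ of points within distance $15H$ of $\Sigma$, and call them $w$. The next form is

$$
a_{j+1}(w,g)=a_j^{\mathcal N}(w)+\tau\sum_{10<d(R)\le13}|\pi_Rw-g_R|^2+\sum_{d(R)>11}s_R(g). \tag{3.3}
$$

Its interior terms are among the $s_R$. Taking $u=0$ in (3.2) shows that (P) is preserved.

Let $\chi_R$ be the trilinear hat functions on the lattice of cube centers, and put $\chi_0=1-\sum_{d(R)>11}\chi_R$. In $\Omega$, the function $\chi_0$ vanishes farther than $12H$ from $\Sigma$. These functions multiply each unknown by their value at its location. The prolongation is

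$$
\Pi_j(w,g)=\chi_0w+\sum_{d(R)>11}\chi_Ru^R .
$$

**Lemma 3.3.** *There is a constant $C_1\ge1$ with the following properties.*

*(i) Let $u=\Pi_j(w,g)$, let $B$ be any set, and let $B'$ be its $5H$-neighborhood. Then*
$$a_j^B(u)+\tau\sum_{R\subset B,\ d(R)>10}|\pi_Ru-g_R|^2\le C_1\,a_{j+1}^{B'}(w,g).$$

*(ii) Every $u$ can be written as $\Pi_j(w,g)+\sum_{d(R)>11}v_R$, with $v_R$ supported in $3R$ and*
$$a_{j+1}(w,g)+\sum_Ra_j(v_R)\le C_1\,a_j(u).$$

*Proof.* (i) Write $u^0=w$. For a cube $R'$ with $d(R')>10$, let $I(R')$ consist of the cubes $R$ with $d(R)>11$ and $R'\subset3R$, together with the index 0 if $d(R')\le13$. For $\alpha\in I(R')$, the vector $u^\alpha$ is defined on $3R'$. Put
$$e(R')=\sum_{\alpha\in I(R')}\Big(a_j^{3R'}(u^\alpha)+\tau|\pi_{R'}u^\alpha-g_{R'}|^2\Big).$$
The summand for $\alpha=R$ is at most $s_R(g)$. The summand for $\alpha=0$ consists of terms of (3.3). Each term of (3.3) is used in this way for boundedly many $R'$. By (3.1),

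$$
\tau|u^\alpha-u^\beta|_{R'}^2\le Ce(R'),\qquad\alpha,\beta\in I(R'). \tag{3.4}
$$

On $R'$, each entry of $u$ is a convex combination of the entries of these $u^\alpha$. Hence $\tau|\pi_{R'}u-g_{R'}|^2\le Ce(R')$.

Now take a term $t$ of $a_j$. If $\chi_0=1$ at all its unknowns, then $a_t(u)=a_t(w)$ is a term of (3.3). Otherwise $t$ is interior. In that case, any index $\alpha$ with $\chi_\alpha\ne0$ at some unknown of $t$ belongs to $I(R')$ for every cube $R'$ that contains an unknown of $t$.

Fix one such index $\beta$ and the location $x_t$ of one unknown of $t$. On the unknowns of $t$,
$$u=\sum_\alpha\chi_\alpha(x_t)\,u^\alpha+\sum_\alpha\big(\chi_\alpha-\chi_\alpha(x_t)\big)(u^\alpha-u^\beta).$$
Here $|\chi_\alpha-\chi_\alpha(x_t)|\le C/k$. Since $H_j^{-2}k^{-2}=\tau$, property (P) gives

$$
a_t(u)\le C\sum_\alpha\big(a_t(u^\alpha)+\tau|u^\alpha-u^\beta|_t^2\big). \tag{3.5}
$$

Sum over the terms in $B$ and use (3.4). All terms of (3.3) that occur lie in $B'$.

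(ii) Take $w=u|_{\mathcal N}$ and $g_R=\pi_Ru$. Then $s_R(g)\le a_j^{5R}(u)$, so $a_{j+1}(w,g)\le Ca_j(u)$. The remainder is the sum of the vectors $v_R=\chi_R(u-u^R)$. The argument for (3.5), followed by (3.1) on the 27 cubes of $3R$, gives
$$a_j(v_R)\le C\big(a_j^{5R}(u-u^R)+\tau|u-u^R|^2_{3R}\big)\le C\big(a_j^{5R}(u)+s_R(g)\big).$$
The cubes $5R$ have bounded overlap, so summation completes the proof. ∎

### 3.3 Size and cost of the hierarchy

The forms $a_j$ are not finite element forms, so (H2) does not apply to them directly. We transfer it through the prolongations.

**Lemma 3.4.** *If $k\ge5\sqrt{C_1}$, then each grid cube of side $H_j$ carries at most $D_j=C_3^{\,j+1}H_j$ unknowns of level $j$, for a constant $C_3\ge2$.*

*Proof.* The case $j=0$ is (H1). Let $R$ have side $H=H_{j+1}$ and $d(R)>10$, and let $S_R$ have $\nu$ eigenvalues below $3H^{-2}$. Extend the corresponding eigenvectors to $3R$ with minimal energy, and by zero elsewhere. This gives a space of dimension $\nu$ on which $|\cdot|_R$ is a norm and
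$$a_j^{3R}(u_j)\le3H^{-2}|u_j|_R^2 .$$

Define $u_i=\Pi_iu_{i+1}$ for $i=j-1,\dots,0$. Let $B_0=2R$, and let $B_{i+1}$ be the $5H_{i+1}$-neighborhood of $B_i$. Since $k>20$, we have $B_j\subset3R$. Repeated use of Lemma 3.3(i) gives
$$a_0^{2R}(u_0)\le3C_1^jH^{-2}|u_j|_R^2,\qquad|\pi u_i-u_{i+1}|_R^2\le3\,(C_1/k^2)^{j-i}|u_j|_R^2 .$$
Here $\pi$ collects the matrices $\pi_{R'}$ for the cubes $R'\subset R$ of side $H_{i+1}$. It is a contraction, so
$$|u_0|_R\ge\Big(1-\sqrt3\sum_{l\ge1}5^{-l}\Big)|u_j|_R\ge\tfrac12|u_j|_R .$$

The vectors $u_0$ therefore form a space of dimension $\nu$ to which (H2) applies with $\sigma=12C_1^jH^{-2}$. Thus $\nu\le13C_0C_1^jH$, and $\pi_R$ has at most $5\nu$ rows. ∎

We stop at the first index $J$ for which no cube of side $H_{J+1}$ has $d(R)>10$. In the cost estimates below, the constants hidden in $\lesssim$ and $O(\cdot)$ may depend on $k$ and on the undilated geometry. Note that $H_J\lesssim L$.

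**Lemma 3.5.** *If $k\ge5\sqrt{C_1}$, the matrix of $a_J$ can be factored in $O(L^\omega C_3^{\omega J})$ operations. Each subsequent solve costs $O(L^2C_3^{2J})$.*

*Proof.* An unknown of level $j$ in $a_J$ lies within $15H_{j+1}$ of $\Sigma$. It interacts only with unknowns of level at most $j+1$ that are within $2H_{j+1}$ of it.

We use nested dissection. At stage $i=1,\dots,J+1$, consider each grid cube $B$ of side $H_i$. For every $j$, eliminate the remaining unknowns of level $j$ in $B$ that are farther than $2H_{j+1}$ from $\partial B$. This forces $j\le i-2$. Hence the frontal matrix of $B$ involves only unknowns in $B$ of level less than $i$ that survived the previous stage.

A survivor of level $j$ lies within $O(H_j)$ of $\Sigma$ and within $O(H_j)$ of one of the $O(1)$ grid planes that bound the children of $B$. These planes are transversal to the faces of $\Sigma$. Such survivors therefore lie within $O(H_j)$ of boundedly many lines, and occupy $O(H_i/H_j)$ cubes of side $H_j$. By Lemma 3.4, the frontal matrix has order
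$$\lesssim\sum_{j<i}\frac{H_i}{H_j}D_j\lesssim C_3^iH_i .$$

Only $O((L/H_i)^2)$ cubes take part in stage $i$, since they must be within $O(H_i)$ of $\Sigma$. By the same count, $O(C_3^JL)$ unknowns survive the last stage, and we eliminate them together. The two costs are thus bounded by a constant times $\sum_i(L/H_i)^2(C_3^iH_i)^\beta$, with $\beta=\omega$ and $\beta=2$ respectively. ∎

**Theorem 3.6.** *Let $a$ be positive definite with matrix $A$, and assume (H1) and (H2). There is a symmetric positive definite operator $\mathcal M$ with $\kappa(\mathcal MA)\le2$ that is built and applied in $O(L^3)$ operations. The constant depends only on $C_0$ and the undilated geometry.*

*Proof.* Let $A_j$ be the matrix of $a_j$, and put $\mathcal M_J=A_J^{-1}$. Suppose that $\mathcal M_{j+1}A_{j+1}$ has spectrum in $[\frac12,1]$. Let $E_R$ be extension by zero from $3R$, and set
$$\mathcal B_j=\Pi_j\mathcal M_{j+1}\Pi_j^T+\sum_{d(R)>11}E_R(E_R^TA_jE_R)^{-1}E_R^T .$$
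Each term of $a_j$ meets boundedly many of the cubes $3R$. Lemmas 3.1 and 3.3 therefore place the spectrum of $\mathcal B_jA_j$ in $[1/C_2,C_2]$.

Define $\mathcal M_j$ by $m=\lceil C_2^2\rceil$ Richardson steps:
$$I-\mathcal M_jA_j=(I-C_2^{-1}\mathcal B_jA_j)^m .$$
Then $\mathcal M_j$ is symmetric, and $\mathcal M_jA_j$ again has spectrum in $[\frac12,1]$. We take $\mathcal M=\mathcal M_0$.

Since $m$, $C_1$ and $C_3$ do not depend on $k$, we can choose $k>20$ with
$$k\ge5\sqrt{C_1},\qquad k\ge2mC_3^2,\qquad k^{3-\omega}\ge2C_3^\omega .$$

Step $j$ of the construction treats $O((L/H_j)^3)$ dense matrices of order $O(D_j)$. The total cost is
$$\lesssim L^3\sum_j(j+1)\big(C_3^\omega k^{\omega-3}\big)^j\lesssim L^3 .$$
The factorization in Lemma 3.5 costs $\lesssim L^\omega H_J^{3-\omega}\lesssim L^3$.

Apart from recursive calls, one visit to level $j$ costs
$$\lesssim(L/H_j)^3D_j^2+\sum_{i\le j}(L/H_i)^2D_i^2\lesssim L^3(C_3^2/k)^j ,$$
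where the sum accounts for the retained terms. By Lemma 3.5, this bound also covers the solve at level $J$. Level $j$ is visited $m^j$ times, and $\sum_j(mC_3^2/k)^j\le2$. ∎

**Remark 3.1.** Fast matrix multiplication is used only in the construction. With classical dense algebra and a larger $k$, the construction costs $O(L^{3+\delta})$ for any fixed $\delta>0$, and an application still costs $O(L^3)$.

## 4 Robust preconditioners for the mixed-dimensional model

We now verify (H1) and (H2) for the conforming discretization. Dilate the geometry by $L\simeq1/h$, so that every local term has diameter at most 1. The Lipschitz constant of $\mathbf b$ becomes $\Lambda/L$.

Multiply the nodal values inside each block by a constant depending on the block. By (2.3), we can arrange that each element $T$ not touching $\Sigma$ contributes a term with

$$
c_0\int_T|\nabla u\times\mathbf b|^2\le a_T(u)\le\int_T|\nabla u|^2 . \tag{4.1}
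$$

Then (H1) follows from shape regularity and quasi-uniformity. The fracture parameters and the contrasts between blocks appear only in terms touching $\Sigma$.

For (H2), we show that slow modes are nearly determined by their values on one line across the bedding. For $U=(u_1,\dots,u_\nu)$, write $G_U=\sum_l|\nabla u_l\times\mathbf b|^2$. Constants in this section may depend on the geometry, the mesh constants, the degree, $c_0$ and $\Lambda$, but not on $\nu$.

**Lemma 4.1.** *Let $B_0$ be a cube of side $s\ge1$ such that $40B_0$ lies in one block and $s\Lambda/L$ is sufficiently small. For every finite element function $U$ with values in $\mathbb R^\nu$, there is a subspace $Y\subset\mathbb R^\nu$ with $\dim Y\le Cs$ and*
$$\int_{3B_0}\operatorname{dist}(U,Y)^2\le Cs^2\int_{40B_0}G_U ,$$
*where the distance in $\mathbb R^\nu$ is Euclidean.*

*Proof.* Use orthonormal coordinates with origin at the center of $B_0$ and with $e_3=\mathbf b(0)$. The fields
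$$X_i=e_i-(b_i/b_3)e_3,\qquad i=1,2,$$
are orthogonal to $\mathbf b$. On $40B_0$ they have length at most 2 and Lipschitz constant $O(\Lambda/L)$. Let $\Phi_i^t$ be their flows. For $|t|,|t'|\le4s$, Gronwall's inequality shows that $\Phi_1^t\Phi_2^{t'}$ maps $3B_0$ into $40B_0$ and is bi-Lipschitz with an absolute constant.

For $y\in[-s,s]^2$, let $Y_y$ be the span of the values of $U$ on the part of the line $\{x_1=y_1,\ x_2=y_2\}$ in $40B_0$. This segment meets $O(s)$ elements, and $U$ is a polynomial of fixed degree on each. Hence $\dim Y_y\le Cs$.

From $x\in3B_0$ we reach the segment by following $X_2$ for time $y_2-x_2$ and then $X_1$ for time $y_1-x_1$. Since $|X_i\cdot\nabla U|^2\le4G_U$, for almost all $(x,y)$ we have
$$\operatorname{dist}(U(x),Y_y)^2\le Cs\int_{-4s}^{4s}\Big(G_U(\Phi_2^tx)+G_U(\Phi_1^t\Phi_2^{y_2-x_2}x)\Big)\,dt .$$

Integrate over $x$ and average over $y$. In the second term, substitute $t'=y_2-x_2$ and enlarge its range to $[-4s,4s]$. For fixed $t$ and $t'$, the change of variables in $x$ has bounded Jacobian. The average is therefore at most $Cs^2\int_{40B_0}G_U$, and some $y$ does at least as well. ∎

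**Lemma 4.2.** *Under (2.3), the conforming discretization satisfies (H2).*

*Proof.* Let $u_1,\dots,u_\nu$ be a basis of $\mathcal U$ that is orthonormal for $|\cdot|_B$, and put $U=(u_1,\dots,u_\nu)$. Divide $B$ into equal cubes $B_0$ whose side $s$ is within a factor 2 of $c\min(H,\sigma^{-1/2})$, for a small constant $c$.

If $s<1$, then $\nu\le CH^3\le C(H+\sigma H^3)$, and we are done. Otherwise Lemma 4.1 applies to each $B_0$, because $H\le CL$. For small $c$, the cubes $40B_0$ are covered by elements lying in $2B$. They have bounded overlap.

Let $P_0$ be the orthogonal projection onto the subspace obtained for $B_0$. By orthonormality,
$$\sum_{\text{nodes }x\in B_0}|P_0U(x)|^2\le\sum_{\text{nodes }x\in B}|P_0U(x)|^2=\operatorname{tr}P_0\le Cs .$$
The function $(I-P_0)U$ is a finite element function, so its nodal values in $B_0$ are controlled by its $L^2$ norm on $3B_0$. Summing over $B_0$ and using (4.1), we obtain
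$$\nu=\sum_{\text{nodes }x\in B}|U(x)|^2\le C\frac{H^3}{s^2}+Cs^2\sum_la^{2B}(u_l)\le C\frac{H^3}{s^2}+Cs^2\sigma\nu .$$
For small $c$ the last term is at most $\nu/2$. Thus $\nu\le CH^3/s^2\le C(H+\sigma H^3)$. ∎

Since $L^3\simeq N$, Theorem 3.6 and Lemma 4.2 give the first main result.

**Theorem 4.3.** *Consider the conforming discretization of Section 2.2, with a rock permeability that satisfies (2.3). There is a symmetric positive definite preconditioner $\mathcal M$ with*
$$\kappa(\mathcal MA)\le2$$
*that is built and applied in $O(N)$ operations. In particular, the conjugate gradient method reduces the energy error by a factor $\theta\in(0,1)$ in $O(N\log(2/\theta))$ operations.*

*The constants depend only on the geometry, the shape regularity and quasi-uniformity of the meshes, the degree, $c_0$ and $\Lambda$. They do not depend on $h$, the permeability across the bedding, the numbers $\alpha_i$, the fracture tensors, $K_\nu$ or $\gamma$.*

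**Remark 4.1.** The field $\mathbf b$ is used only in the analysis. Apart from a bound on $C_0$, the algorithm needs only the input of Section 2.2 and the scales $\alpha_i$.

## 5 Complexity of the mixed discretization

In this section, $K=\operatorname{diag}(1,1,\varepsilon)$. We write $z$ for the third coordinate and $\nabla_\parallel=(\partial_1,\partial_2)$. The pressure vanishes on the top of the domain, and there is no flow through the other sides.

Let $W_h$ be the Crouzeix–Raviart space. Its functions are piecewise affine, continuous at face centroids, and zero at the centroids of the top faces. Derivatives are taken elementwise. For $f\in Q_h$, let $\lambda\in W_h$ solve

$$
E(\lambda,\phi):=(\nabla_\parallel\lambda,\nabla_\parallel\phi)+\varepsilon(\partial_z\lambda,\partial_z\phi)=(f,\phi),\qquad\phi\in W_h . \tag{5.1}
$$

Marini's formula [19] states that on each element $T$, with centroid $x_T$,

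$$
\mathbf u_h=-K\nabla\lambda+\tfrac13f\,(x-x_T). \tag{5.2}
$$

Indeed, (5.1) says that this field has continuous normal components and satisfies the no-flow condition. Its divergence is $f$. It is also $K^{-1}$-orthogonal to the divergence-free fields in $\mathbf V_h$, which are piecewise constant.

Let $n\ge2$, $1\le s\le n$ and $Q\ge n$ be integers. We are given $s$ dense systems of order $n$,

$$
G_ky_k=r_k,\qquad\|G_k\|_2\le1,\quad\|G_k^{-1}\|_2\le Q,\quad|r_k|\le1,\qquad k=1,\dots,s . \tag{5.3}
$$

The construction uses a small parameter $\eta$. The letter $P$ denotes a bound of the form $Q^C$, where $C$ is absolute and may change from line to line. These bounds never depend on $\eta$.

### 5.1 The mesh

We first prepare one system $Gy=r$. Put $\delta=Q^{-10}$ and $d_{i0}=d_{i,n+2}=0$. For $1\le j\le n+1$, take the sum of the first $j$ entries in row $i$ of $[G,-r]$. Round it to the nearest point of $\delta(1+3\mathbb Z)$ if $j$ is odd, and of $\delta(2+3\mathbb Z)$ if $j$ is even. Call the result $d_{ij}$.

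Set $M_{ij}=d_{ij}-d_{i,j-1}$ for $1\le j\le n+2$. Then $|M_{ij}|\ge\delta$, and $|d_{ij}|\ge\delta$ for $1\le j\le n+1$. The rows of $M$ sum to zero, so
$$M=[\tilde G,\ -\tilde r,\ \tilde r-\tilde G\mathbf 1],$$
where the entries of $\tilde G$ and $\tilde r$ are within $3\delta$ of those of $G$ and $r$. Consequently,

$$
\|\tilde G^{-1}\|_2\le2Q,\qquad|\tilde G^{-1}\tilde r-G^{-1}r|\le\frac1{2Q}. \tag{5.4}
$$

Divide the square $(0,2n)^2$ into $n\times(n+2)$ equal rectangles with corners $v_{ij}$, where $0\le i\le n$ and $0\le j\le n+2$. Let $c_{ij}$ be the center of the rectangle with opposite corners $v_{i-1,j-1}$ and $v_{ij}$. Let $o_{ij}$ be the midpoint of $v_{i,j-1}v_{ij}$. Join $c_{ij}$ to the four corners and to $o_{i-1,j}$ and $o_{ij}$. This gives six triangles per rectangle.

The one or two triangles containing the edge $e_{ij}=v_{i-1,j}v_{ij}$ form the *plate* $L_{ij}$. Every other triangle has exactly one vertex of type $o$.

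Define
$$a_{ij}=1+\sum_{p,q}|M_{pq}|+\sum_{l=1}^iM_{lj}\ \ge1,\qquad\vartheta_{ij}=-\frac{d_{i,j-1}}{M_{ij}},$$
so that $1-\vartheta_{ij}=d_{ij}/M_{ij}$. Assign the numbers $\zeta(v_{ij})=\sum_{l=1}^ja_{il}$ and

$$
\zeta(c_{ij})=\zeta(v_{i,j-1})+\vartheta_{ij}a_{ij}=\zeta(v_{i-1,j-1})+\vartheta_{ij}a_{i-1,j}. \tag{5.5}
$$

The two expressions agree because $\zeta(v_{ij})-\zeta(v_{i-1,j})=d_{ij}$. All these numbers are bounded by $P$.

Extrude the triangulation through $2s$ layers of thickness 1. Split each prism into three tetrahedra in the standard way, using one global ordering of the planar vertices. The planes of even height stay flat.

The plane $z=2k-1$ becomes the $k$-th *sheet*. Raise its vertices of type $o$ by $\chi=1/(100n)$. Displace its other vertices vertically by $\eta\zeta$, with $\zeta$ computed from the $k$-th system. We require $\eta\max|\zeta|\le\chi/2$.

The resulting mesh of $(0,2n)^2\times(0,2s)$ has $36sn(n+2)$ tetrahedra. It is shape regular and quasi-uniform with absolute constants.

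### 5.2 Encoding a dense matrix

Fix a sheet, and let $Z$ be its piecewise linear height function. For a planar edge $e$, consider the vertical wall over $e$ between the sheet and the flat plane above it. This wall consists of two mesh faces. For $\lambda\in W_h$, let $m_e$ be the integral of $\lambda$ over the wall, divided by $|e|$. Put

$$
\mu_{ij}=m_{e_{ij}},\qquad x_{ij}=\vartheta_{ij}\mu_{i,j-1}+(1-\vartheta_{ij})\mu_{ij}=\frac{d_{ij}\mu_{ij}-d_{i,j-1}\mu_{i,j-1}}{M_{ij}}, \tag{5.6}
$$

and let $X(\lambda)=(x_{1j})_{j=1}^{n+2}$.

The first lemma shows that a bounded pressure with small horizontal gradient yields an approximate null vector of $M$.

**Lemma 5.1.** *For every $\lambda\in W_h$,*
$$|MX(\lambda)|\le P\rho,\qquad\text{where }\rho=\eta\|\lambda\|_\infty+\eta^{-1}\|\nabla_\parallel\lambda\| .$$

*Proof.* On a planar triangle $t$, let $m$ be the affine function with values $m_e$ at the edge midpoints. Let $\lambda_t$ be the mean of $\lambda$ over the face of the sheet that projects onto $t$. Apply the divergence theorem to the three tetrahedra of the prism above this face. The interior faces cancel, and the normal of the top face has no horizontal component. Thus

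$$
|t|\,(\nabla m+\lambda_t\nabla Z)=\int_{\text{prism}}\nabla_\parallel\lambda . \tag{5.7}
$$

We use (5.7) in two ways. First, $|\nabla Z|\le P\eta$ on a plate. Hence $|m_e-\mu_{ij}|\le P\rho$ for every edge $e$ of $L_{ij}$.

Second, take the cross product of (5.7) with $\nabla Z$. For every triangle, this gives
$$\Big|\sum_{e\subset\partial t}m_e\,\Delta_eZ\Big|=\Big|\int_t\nabla m\times\nabla Z\Big|\le C\|\nabla_\parallel\lambda\|,$$
where $\Delta_eZ$ is the increment of $Z$ along the oriented edge.

For $1\le i<n$, add these sums over the four triangles around $o_{ij}$. The edges ending at $o_{ij}$ cancel. What remains is the difference between two paths from $v_{i,j-1}$ to $v_{ij}$, one through $c_{ij}$ and one through $c_{i+1,j}$. Both paths run along plates. By (5.5) and (5.6), their contributions are $\eta a_{ij}x_{ij}$ and $\eta a_{ij}x_{i+1,j}$, up to errors of size $P\eta\rho$.

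Therefore $|x_{ij}-x_{i+1,j}|\le P\rho$, and so $|x_{ij}-x_{1j}|\le P\rho$ for all $i$ and $j$. Finally, $\sum_jM_{ij}x_{ij}=0$ for every $i$, because (5.6) telescopes and $d_{i0}=d_{i,n+2}=0$. ∎

The second lemma shows that the solution of the dense system is represented by such a pressure.

**Lemma 5.2.** *There is $\lambda^*\in W_h$ with $\nabla_\parallel\lambda^*=0$, $\|\partial_z\lambda^*\|\le P$ and*
$$X(\lambda^*)=x^*:=(\tilde G^{-1}\tilde r,\,1,\,0).$$

*Proof.* We have $Mx^*=0$. Put $\mu^*_{ij}=d_{ij}^{-1}\sum_{l\le j}M_{il}x_l^*$ for $1\le j\le n+1$, and $\mu_{i0}^*=\mu_{i,n+2}^*=0$. These numbers are bounded by $P$. Substituting them into (5.6) gives $x_{ij}=x_j^*$.

On the chosen sheet, define
$$F(v_{ij})=-\eta\sum_{l\le j}a_{il}x_l^*,\qquad F(c_{ij})=F(v_{i,j-1})-\eta\,\vartheta_{ij}a_{ij}\mu^*_{i,j-1},$$
and let $F=0$ at all other vertices of the mesh. By (5.5) and (5.6), the values of $F$ at the vertices of $L_{ij}$ are an affine function of their heights, with slope $-\mu_{ij}^*$. The only horizontal edges of the sheet belong to the plates with $j=0$ or $j=n+2$. In particular, $F$ takes equal values at the two ends of every horizontal mesh edge.

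For a tetrahedron $T$, let $H_T(z)$ be the cubic that interpolates $F$ at the four vertex heights. At a repeated height, use Hermite interpolation with zero derivatives. Define $\lambda^*|_T=H_T''(z)$. This function is affine and has zero horizontal gradient.

For a face with vertices $u,v,w$, the value of $\lambda^*$ at the centroid is
$$H_T''\Big(\frac{z_u+z_v+z_w}{3}\Big)=2[u,v,w],$$
where the bracket is the divided difference of $H_T$ at those heights. It depends only on the data of the face, and it vanishes on horizontal faces. Thus $\lambda^*\in W_h$.

All first divided differences along edges are bounded by $P$. Second divided differences vanish on plates and on flat planes. Every other face spans a range of heights of at least $\chi/2$, so its second divided difference is bounded by $P$. Shape regularity gives $\|\partial_z\lambda^*\|\le P$.

It remains to compute the wall integrals. Let $uv$ be the sheet edge over $e_{ij}$. Let $u'$, $v'$ be the vertices above $u$, $v$, named so that $uv'$ is the diagonal of the wall. Then
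$$m_{e_{ij}}=(z_{u'}-z_u)[u,v',u']+(z_{v'}-z_v)[v,u,v']=[u',v']-[u,v]=\mu_{ij}^* .$$
Hence $X(\lambda^*)=x^*$. ∎

### 5.3 The reduction

A source term acts only on element means, and the flux gives direct access only to derivatives. The next lemma recovers the pressure from either. Let $\bar\lambda\in Q_h$ denote the element means of $\lambda$.

**Lemma 5.3.** *There are linear maps $\mathcal R$ and $\mathcal R'$ from $Q_h$ to the piecewise affine functions, with $L^\infty$ operator norms at most $P$, such that*
$$\|\mathcal R\bar\lambda-\lambda\|_\infty+\|\mathcal R'\partial_z\lambda-\lambda\|_\infty\le P\|\nabla_\parallel\lambda\|,\qquad\lambda\in W_h .$$
*These maps and their transposes are applied in $O(sn^2)$ operations.*

*Proof.* The tetrahedra over one planar triangle form a stack. Each has an upper and a lower face. Let $z_T^+$ and $z_T^-$ be the heights of their centroids, and let $z_T$ be the height of $x_T$.

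Going down the stack, choose an affine function of $z$ on each $T$. Its value at $z_T^+$ is inherited from the element above, and is zero at the top. For $\mathcal R$, the input prescribes its value at $z_T$. For $\mathcal R'$, the input prescribes its slope.

For $\mathcal R'$, the inherited value is passed on with factor 1. For $\mathcal R$, the factor is $(z_T^--z_T)/(z_T^+-z_T)$. In each prism these factors are $-\frac13$, $-1$ and $-3$, up to relative errors $O(\chi)$. Since $s\chi\le1/100$, all products of consecutive factors are bounded by an absolute constant. This proves the norm bounds.

The functions $\bar\lambda+\partial_z\lambda\,(z-z_T)$ differ from $\lambda$ by $O(\|\nabla_\parallel\lambda\|)$. They satisfy both recursions up to errors of the same size, which proves the estimate. The recursions have constant cost per element. ∎

In particular, $\|\lambda\|_\infty\le P\|\nabla\lambda\|$ on $W_h$. We can now prove the second main result.

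**Theorem 5.4.** *There is an absolute constant $C$ and a randomized algorithm with the following property. Given the $s\le n$ dense systems (5.3), it constructs in $O(sn^2\log Q)$ operations an instance of the mixed problem (2.4) such that:*

1. *the domain is $(0,1)^2\times(0,s/n)$, which is the unit cube if $s=n$, and there are no fractures;*
2. *the permeability is $K=\operatorname{diag}(1,1,\eta^4)$, where $\eta=Q^{-C}$;*
3. *the mesh has $36sn(n+2)$ tetrahedra and is shape regular and quasi-uniform with absolute constants.*

*With probability at least $3/4$ over the construction, any flux of accuracy $\eta$ for this instance yields, in $O(sn^2)$ further operations, vectors $\hat y_k$ with*
$$|\hat y_k-G_k^{-1}r_k|\le1/Q,\qquad k=1,\dots,s .$$

*Proof.* We use the mesh of Section 5.1, which differs from the stated one by a dilation, and take $\varepsilon=\eta^4$. The rounding is done by bisection. Let $X^k$ be the map $X$ for the $k$-th sheet. Extend it to discontinuous functions by taking traces from a fixed side of each wall. Put
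$$\ell_k(\phi)=X^k_{n+1}(\phi)-X^k_{n+2}(\phi),\qquad\tilde\ell_k(\phi)=\ell_k(\mathcal R\bar\phi).$$

Choose $t_1,\dots,t_s$ independently and uniformly from $\{1,\dots,4s\}$. Define $f\in Q_h$ by
$$(f,\phi)=\varepsilon\sum_kt_k\tilde\ell_k(\phi).$$
It is computed with one application of $\mathcal R^T$, and $\|f\|_\infty\le P\varepsilon$.

*Size of the solution.* Let $\lambda$ solve (5.1). Then
$$E(\lambda)\le P\varepsilon\|\nabla\lambda\|\le P\sqrt{\varepsilon E(\lambda)},$$
so $E(\lambda)\le P\varepsilon$. Together with (5.2), this gives

$$
\|\lambda\|_\infty\le P,\qquad\|\nabla_\parallel\lambda\|\le P\eta^2,\qquad\|K^{-1/2}\mathbf u_h\|\le P\sqrt\varepsilon . \tag{5.8}
$$

Let $M^k$ be the matrix $M$ of the $k$-th sheet. By Lemma 5.1, $|M^kX^k(\lambda)|\le P\eta$.

*Every sheet is excited.* Let $\lambda^k$ solve (5.1) with right-hand side $\varepsilon\tilde\ell_k$. The function $\lambda^*$ of Lemma 5.2 for the $k$-th sheet satisfies $\tilde\ell_k(\lambda^*)=\ell_k(\lambda^*)=1$. Hence
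$$\tilde\ell_k(\lambda^k)=\varepsilon\sup_{\phi\ne0}\frac{\tilde\ell_k(\phi)^2}{E(\phi)}\ge\frac1{\|\partial_z\lambda^*\|^2}\ge\frac1P .$$

We have $\tilde\ell_k(\lambda)=\sum_lt_l\tilde\ell_k(\lambda^l)$. When the other weights are fixed, at most one value of $t_k$ makes this smaller than $\frac12\tilde\ell_k(\lambda^k)$ in modulus. So, with probability at least $3/4$, we have $|\tilde\ell_k(\lambda)|\ge1/P$ for all $k$. By Lemma 5.3 and (5.8), we then have $|\ell_k(\lambda)|\ge1/P-P\eta^2$.

*Recovery.* Let $\tilde{\mathbf u}$ have accuracy $\eta$. Let $q\in Q_h$ consist of the element means of $-\tilde u_3/\varepsilon$. By (5.2) and (5.8), $\|q-\partial_z\lambda\|_\infty\le P\eta$. Thus the computable vector $\hat x=X^k(\mathcal R'q)$ is within $P\eta$ of $X^k(\lambda)$. It satisfies
$$|M^k\hat x|\le P\eta,\qquad|\hat x_{n+1}-\hat x_{n+2}|\ge1/P-P\eta .$$

Define
$$\hat y_k=\frac{(\hat x_1,\dots,\hat x_n)^T-\hat x_{n+2}\mathbf 1}{\hat x_{n+1}-\hat x_{n+2}} .$$
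The form of $M^k$ gives
$$\tilde G_k\hat y_k-\tilde r_k=\frac{M^k\hat x}{\hat x_{n+1}-\hat x_{n+2}} .$$
None of the bounds $P$ depends on $\eta$. For $\eta=Q^{-C}$ with $C$ large, the requirement $\eta\max|\zeta|\le\chi/2$ holds and this residual is at most $1/(4Q^2)$. The result follows from (5.4). ∎

**Corollary 5.5.** *Let $\beta\ge1$. Suppose that (2.4) can be solved to accuracy $\theta$ in $N^\beta\operatorname{polylog}(N/(\varepsilon\theta))$ operations, for $K=\operatorname{diag}(1,1,\varepsilon)$ and all shape-regular quasi-uniform meshes of the unit cube with $N$ elements. Then any $n$ systems (5.3) can be solved to error $1/Q$, with probability at least $3/4$, in $n^{3\beta-1}\operatorname{polylog}Q$ operations per system. If the assumption also holds for boxes that are two layers of prisms thick, a single system can be solved in $n^{2\beta}\operatorname{polylog}Q$ operations.*

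*Proof.* Apply Theorem 5.4 with $s=n$ and with $s=1$. ∎

**Remark 5.1.** Consider a block diagonal preconditioner of the kind studied in [1], with blocks uniformly equivalent to the inverses of the flux mass matrix and of the pressure Schur complement. Preconditioned MINRES then reaches accuracy $\theta$ in $O(\log(2/\theta))$ steps. If both blocks could be built and applied at nearly linear cost, uniformly in $\varepsilon$, Corollary 5.5 would apply with $\beta=1$.

## 6 Conclusions

We have shown that layered rock in three dimensions admits a solver of linear cost that is robust in the anisotropy ratio, the contrasts between blocks and the fracture parameters. The result holds for conforming elements, a fixed geometry, shape-regular quasi-uniform meshes and the layering condition (2.3). For lowest-order Raviart–Thomas elements, the corresponding result would give an algorithm of nearly linear amortized cost for dense linear systems. The cube meshes and tensors of Theorem 5.4 satisfy the assumptions of Theorem 4.3, so the difference is due to the discretization alone.

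Both results concern the cost of solving the discrete equations in exact arithmetic. They say nothing about discretization error, and the constants of the multilevel method have not been optimized or tested numerically. We leave open the case of only one strong direction, and the question of which additional mesh conditions would permit a linear-cost solver for the mixed method.
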